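\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ga}{\mathsf a}
\newcommand{\gb}{\mathsf b}
\newcommand{\gc}{\mathsf c}

\begin{document}
\begin{center}
{\large\bf A BAND-CENTER SINGULARITY WITHOUT SUBLATTICE SYMMETRY\\ IN A LATTICE OF COMPLEX RANDOM MATRICES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider lattices of independent complex Gaussian $N\times N$ hopping matrices, with no diagonal disorder and with bond variances summing to one at each site. The $1/N^2$ correction found by Hikami and Zee suggests that odd cycles remove the band-center singularity of the density of states. We show that this can fail at every fixed $N$. For each $N$ and each $\alpha\in(0,2)$ we construct a homogeneous tree-like lattice, with every site on a triangle and all bond variances at least $c_\alpha/N$, in which the fraction of states in $[-\varepsilon,\varepsilon]$ is of exact order $\varepsilon^\alpha$. We also prove a converse. On finite lattices with bond variances bounded below and an odd closed walk of bounded length through every site, the density of states is bounded at all energies, uniformly in $N$ and the volume, once $N$ exceeds a threshold depending only on these two bounds.
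\end{abstract}

\section{Introduction}

Random hopping on a bipartite lattice has a spectrum symmetric about $E=0$, and its density of states can be singular there. The classical examples are Dyson's chain [1] and the two-dimensional models of Gade [2].

Hikami and Zee [3] studied this effect for the lattices of matrices of [4,5], in which each bond $xy$ carries a Gaussian $N\times N$ matrix of variance $\sigma_{xy}$. They expressed the $1/N^2$ correction to the Green's function through the ladder $\sigma G^2/(1-\sigma G^2)$. At the band center $G^2=-1$, so a divergence requires $-1$ to lie in the spectrum of $\sigma$. Accordingly they found one on even rings and none on odd rings.

We ask how far the second finding extends beyond perturbation theory. If every site lies on a short odd cycle, is the density of states bounded at fixed $N$, uniformly in the volume?

Our main result, Theorem 1, is a counterexample for every $N$. The lattice is the Cayley graph of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_3$. Every site lies on a triangle and the correction of [3] is finite. Nevertheless, for suitable variances, the fraction of states in $[-\varepsilon,\varepsilon]$ is of order $\varepsilon^\alpha$. The exponent solves an explicit equation and takes every value in $(0,2)$. For $\alpha<1$ the density of states is unbounded.

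The variances in this example depend on $N$, and Theorem 2 shows that they must. If the variances are bounded below and the odd cycles have bounded length, the density of states is bounded for all large $N$. No periodicity or bound on the growth of the lattice is needed.

The closest earlier work on singularities concerns bipartite lattices. Motrunich, Damle and Huse [6] argued that rare strings of bonds give power laws with a variable exponent, and the mechanism in our example is of this kind. A recent cavity analysis on the Cayley tree [7] finds a divergence when the hopping distribution is sufficiently singular at zero. Singularities can also be forced at $N=\infty$ by the zero pattern of the variances [8], but in our models the limit is the semicircle.

For upper bounds, Peled, Schenker, Shamis and Sodin [9] proved a Wegner estimate uniform in $N$ and the volume, using Gaussian \emph{diagonal} blocks. For scalar hopping without diagonal disorder, the estimate of Klopp and Nakamura [10] excludes $E=0$. Theorem 2 needs no diagonal blocks and includes the band center.

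Section two defines the model and states the theorems. Section three treats the example. Section four contains two Gaussian estimates, which are applied to general lattices in section five.

\section{Matrix model formulation}

Let $V$ be a finite or countable set and $\sigma$ a symmetric matrix with
\begin{equation}
\sigma_{xy}\ge0,\qquad \sigma_{xx}=0,\qquad \sum_y\sigma_{xy}=1 .
\label{sigma}
\end{equation}
We call $xy$ a bond, and write $x\sim y$, if $\sigma_{xy}>0$. A set of sites is \emph{independent} if it contains no bond. The Hamiltonian has $N\times N$ blocks $H_{xy}=H_{yx}^\dagger$. Apart from this constraint their entries are independent centered circular complex Gaussians of variance $\sigma_{xy}/N$. The density of states is the measure
\begin{equation}
\nu(I)=\frac1N\,\E\Tr\,[1_I(H)]_{xx},
\end{equation}
averaged over $x$ when $V$ is finite. On the infinite lattice below it does not depend on $x$. We write $|\cdot|$ for the norm in $\mathbb C^N$.

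For the example, let $V$ be the group $\langle\ga,\gb,\gc\mid \ga^2=\gb^2=\gc^3=1\rangle$, and take positive variances
\begin{equation}
\sigma_{x,x\ga}=p,\qquad \sigma_{x,x\gb}=q,\qquad \sigma_{x,x\gc^{\pm1}}=r,\qquad p+q+2r=1 .
\label{example}
\end{equation}
The sites $x,x\gc,x\gc^{-1}$ form a triangle. The adjacency matrix of a triangle is at least $-1$, so $\sigma\ge-1+r$ and the ladder of [3] is a bounded operator at $G^2=-1$. Define
\begin{equation}
m(s)=\frac{\Gamma(N+s)\Gamma(1-s)}{\Gamma(N)}\;\frac{q^s+2r^s}{p^s},\qquad 0\le s<1 .
\label{m}
\end{equation}

\begin{theorem}
Let $N\ge1$, and suppose that $m(\theta)=1$ and $m'(\theta)>0$ for some $\theta\in(0,1)$. Then on the lattice \eqref{example}
\begin{equation}
c\,\varepsilon^{2\theta}\le\nu([-\varepsilon,\varepsilon])\le C\,\varepsilon^{2\theta},\qquad 0<\varepsilon\le1,
\label{power}
\end{equation}
where $c,C>0$ depend on $N,p,q,r$. For every $\theta\in(0,1)$ there is $c_\theta>0$ such that, for every $N$, the hypothesis holds for some $p,q,r\ge c_\theta/N$.
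\end{theorem}

\begin{theorem}
For every $\sigma_0>0$ and odd $L\ge3$ there are $N_0$ and $C$ with the following property. Let $V$ be finite and let $\sigma$ satisfy \eqref{sigma}. Suppose that $\sigma_{xy}\ge\sigma_0$ on every bond and that every site lies on a closed walk of length $L$. Then $\nu(I)\le C|I|$ for all $N\ge N_0$ and all intervals $I\subset\mathbb R$.
\end{theorem}

The two theorems can be compared directly. The group in \eqref{example} is residually finite, so it has finite quotients that agree with it on balls of any given radius. Along these quotients the moments of $\nu$ converge. The $2n$-th moment is at most $(Cn)^n$, so the measures converge weakly as well. Taking $\theta=1/4$, we see that for $L=3$ no bound uniform in the volume holds when $N\le c_{1/4}/\sigma_0$. Thus the threshold in Theorem 2 must satisfy
\begin{equation}
N_0(\sigma_0,3)\ge c_{1/4}/\sigma_0 .
\label{threshold}
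\end{equation}

\section{Singularity on a lattice of triangles}

We prove Theorem 1. Almost surely the blocks within distance $n$ of a given site have norm $O(\sqrt n)$. Finitely supported vectors are therefore analytic, and $H$ is essentially self-adjoint on them by Nelson's theorem. In particular, a vector $\varphi\in\ell^2$ lies in the domain of $H$ if the pointwise expression $H\varphi$ is in $\ell^2$.

\medskip\noindent\emph{Choice of the variances.}
For a positive function $g$, put $Dg=\theta(\log g)'(\theta)-\log g(\theta)$. This is additive over factors and vanishes on exponentials. It is nonnegative if $g$ is log-convex with $g(0)=1$, as is the case for $\Gamma(N+s)/\Gamma(N)$. With $\varrho=r/q$ we obtain
\[
Dm\ge D\,\Gamma(1-s)+D(1+2\varrho^s).
\]
The first term is strictly positive and the second tends to zero with $\varrho$. Fix $\varrho=\varrho(\theta)\le1$ so that the sum is positive, and choose $q/p$ so that $m(\theta)=1$. Then $\theta m'(\theta)=Dm>0$. Since $\Gamma(1+\theta)\le\Gamma(N+\theta)/\Gamma(N)\le N^\theta$, the ratio $q/p$ lies between $c'_\theta/N$ and $1$. This proves the last assertion of the theorem.

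\medskip\noindent\emph{The Green's function at zero energy.}
An \emph{alternating path} from $x$ is a sequence $x_0,y_0,\dots,x_n,y_n$ with
\[
x_0=x,\qquad y_i=x_i\ga,\qquad x_i=y_{i-1}g_i,\qquad g_i\in\{\gb,\gc,\gc^{-1}\}.
\]
These paths spell reduced words, so their endpoints are distinct. We regard the endpoints as the nodes of a ternary tree with root $y_0$. As in the formula for the inverse of a tree [11], set
\begin{equation}
A_{y_nx}=(-1)^nH_{x_ny_n}^{-1}H_{x_ny_{n-1}}\cdots H_{x_1y_1}^{-1}H_{x_1y_0}H_{x_0y_0}^{-1},
\end{equation}
where the inverses are those of single blocks. Put $A_{yx}=0$ if $y$ is not an endpoint. Reversing the path gives $A_{xy}=A_{yx}^\dagger$.

Let $\varphi_y=A_{yx}e_1$, where $e_1,\dots,e_N$ is the standard basis. The neighbors of the support of $\varphi$ are the sites $x_i$ of the alternating paths. Within the support, $x_0$ is adjacent only to $y_0$, and $x_i$ with $i\ge1$ only to $y_{i-1}$ and $y_i$. The latter two contributions cancel, so
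\begin{equation}
H\varphi=\delta_x\otimes e_1 .
\label{source}
\end{equation}

Put $\Pi_y=|\varphi_y|^2$, and let $\gamma_k$ denote a Gamma variable of shape $k$. For a standard complex Gaussian matrix $B$ and a unit vector $u$, the variable $|Bu|^2$ has the law of $\gamma_N$. The variable $|B^{-1}u|^{-2}$ has the law of the squared distance from one row to the span of the others, which is that of $\gamma_1$. Each step of a path uses two new blocks. Hence $\Pi_{y_0}$ and all the ratios along the tree are independent, with laws
\begin{equation}
\Pi_{y_0}\overset{d}{=}\frac{N}{p\gamma_1},\qquad
\frac{\Pi_{y_i}}{\Pi_{y_{i-1}}}\overset{d}{=}\frac{\sigma_{x_iy_{i-1}}}{p}\,\frac{\gamma_N}{\gamma_1}.
\end{equation}
The $s$-th moments of the three ratios at a node sum to $m(s)$.

We now use the standard change of measure for branching random walks; see [12]. Let $Z(t)$ be the expected number of nodes with $\Pi_y/\Pi_{y_0}\ge t$. Since $m(\theta)=1$, weighting the three ratios by their $\theta$-th powers defines a probability law. The logarithms of the ratios become the steps of a random walk $\Sigma_n$, which have a density and mean $m'(\theta)>0$, and
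\[
Z(t)=\sum_{n\ge0}\E\,[e^{-\theta\Sigma_n};\ \Sigma_n\ge\log t].
\]
By the renewal theorem [13], the expected number of visits of such a walk to $[z,z+1]$ is bounded in $z$ and tends to $1/m'(\theta)$ as $z\to\infty$. Also $\E\Pi_{y_0}^\theta<\infty$. Therefore
\begin{align}
Z(t)+\sum_y\Prob(\Pi_y\ge t)&\le Ct^{-\theta}\qquad(t>0),\label{up}\\
\sum_y\Prob(\Pi_y\ge t)&\ge ct^{-\theta}\qquad(t\ge1).\label{down}
\end{align}

Fix $s\in(0,\theta/3]$ such that $m<1$ on $[\theta-2s,\theta)$, and let $W=\sum_y\Pi_y/\Pi_{y_0}\ge1$. Subadditivity of small powers and Markov's inequality give
\begin{equation}
\E W^s\le\E W^{\theta-2s}\le\sum_n m(\theta-2s)^n<\infty,\qquad Z(t)\le Ct^{-(\theta-2s)}.
\label{W}
\end{equation}
In particular $\varphi\in\ell^2$ almost surely.

\medskip\noindent\emph{Upper bound.}
Let $P=1_{[-\varepsilon,\varepsilon]}(H)$. By unitary invariance at $x$, and by \eqref{source} and \eqref{up},
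\begin{align*}
\nu([-\varepsilon,\varepsilon])=\E\|PH\varphi\|^2&\le\E\min(1,\varepsilon^2\|\varphi\|^2)\\
&\le\int_0^1\sum_y\Prob(\varepsilon^2\Pi_y\ge z)\,dz\le C\varepsilon^{2\theta}.
\end{align*}

\medskip\noindent\emph{Lower bound.}
Many large entries of $A$ could come from the same small eigenvalue. To avoid counting it repeatedly, we keep only entries that carry a fixed share of both their column and their row. Put $R_y=\sum_{x'}\|A_{yx'}\|_{\rm HS}^2$. Given $t,K\ge1$, say that $x$ is \emph{paired with} $y$ if
\begin{equation}
\Pi_y\ge t,\qquad \|\varphi\|^2\le Kt,\qquad R_y\le Kt .
\end{equation}
We show that for large $K$ the last two conditions cost at most half of \eqref{down}.

Condition on the blocks along the path from $x$ to $y=y_n$. We have $\|\varphi\|^2=\sum_{j\le n}\Pi_{y_j}W_j$, where $W_j$ collects $y_j$ and the branches leaving the path there. Conditionally, each $W_j$ is stochastically dominated by $W$. The same decomposition applies to the reversed path with each of the sources $\delta_y\otimes e_k$. Thus
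\begin{equation}
\E[\|\varphi\|^{2s}\mid{\rm path}]\le C\sum_{j\le n}\Pi_{y_j}^s,\qquad
\E[R_y^s\mid{\rm path}]\le C\sum_{i\le n}\|A_{yx_i}\|_{\rm HS}^{2s}.
\label{spine}
\end{equation}

Apply Markov's inequality with the first bound, and sum over the descendants $y$ of a fixed node $v=y_j$. Writing $z_v=\Pi_v/t$, we get
\begin{align}
\sum_y\Prob(\Pi_y\ge t,\ \|\varphi\|^2>Kt)
&\le CK^{-s}\sum_v\E\,[z_v^sZ(1/z_v)]\nonumber\\
&\le CK^{-s}\sum_v\E\min(z_v^{\theta+s},z_v^{\theta-s})\le CK^{-s}t^{-\theta}.
\label{bad1}
\end{align}
The second step uses \eqref{up} and \eqref{W}. The third follows from \eqref{up} by dividing the values of $z_v$ into dyadic ranges.

For the second bound, fix $x'=x_i$ and write $\varphi_y=A_{yx'}u_{x'}$. Here $u_x=e_1$, and $u_{x_i}=-H_{x_iy_{i-1}}\varphi_{y_{i-1}}$ for $i\ge1$. The vector $u_{x'}$ is independent of the matrices $A_{yx'}$, and $\Pi_y\ge t$ forces $\|A_{yx'}\|_{\rm HS}^2\ge t/|u_{x'}|^2$. Applying \eqref{up} to each of the $N$ columns gives, for all $t'>0$,
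\[
\sum_y\E\,[\|A_{yx'}\|_{\rm HS}^{2s};\ \|A_{yx'}\|_{\rm HS}^2\ge t']\le C\,t'^{\,s-\theta}.
\]
Consequently
\begin{equation}
\sum_y\Prob(\Pi_y\ge t,\ R_y>Kt)\le CK^{-s}t^{-\theta}\sum_{x'}\E|u_{x'}|^{2(\theta-s)}\le CK^{-s}t^{-\theta},
\label{bad2}
\end{equation}
where the last sum converges because $m(\theta-s)<1$.

Fix $K$ large. By \eqref{down}, \eqref{bad1} and \eqref{bad2}, the expected number of $y$ with which $x$ is paired is at least $ct^{-\theta}$. By translation invariance, the number $n_y$ of sites paired with a given $y$ has the same expectation. The bound on $R_y$ gives $n_y\le K$. Hence $\Prob(n_y\ge1)\ge ct^{-\theta}/K$.

Finally take $t=4/\varepsilon^2$ and suppose that $x$ is paired with $y$. By \eqref{source}, $\|(1-P)\varphi\|\le1/\varepsilon=\sqrt t/2$. It follows that
\[
t/4\le|(P\varphi)_y|^2\le\|\varphi\|^2\Tr P_{yy}\le Kt\Tr P_{yy}.
\]
Thus $\E\Tr P_{yy}\ge ct^{-\theta}/(4K^2)$, which completes the proof of \eqref{power}.

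\section{Two Gaussian estimates}

From now on we assume the hypotheses of Theorem 2. Constants depend only on $\sigma_0$ and $L$. Every degree is at most $1/\sigma_0$.

The first estimate counts level crossings under a Gaussian rotation, a device used by Kane [14] for polynomial threshold functions. Rotating only one row gives the correct dependence on $N$. Fix a bond $yw$, an independent copy $H'$ of $H_{yw}$, and an independent uniform unit vector $e\in\mathbb C^N$. Define $H(\xi)$, $0\le\xi<2\pi$, by replacing $H_{yw}$ with
\begin{equation}
H_{yw}(\xi)=(1-ee^\dagger)H_{yw}+ee^\dagger(H_{yw}\cos\xi+H'\sin\xi)
\label{rotation}
\end{equation}
and $H_{wy}$ with its adjoint. The law of $(H(\xi),\dot H(\xi))$ does not depend on $\xi$. Both $H_{yw}(\xi)$ and its derivative have norm at most $\|H_{yw}\|+\|H'\|$.

\begin{lemma}
Let $(E_j,\psi^j)$ be a measurably chosen orthonormal eigensystem of $H$. For every measurable $\kappa\ge0$ and every interval $I$,
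\begin{equation}
\E\Big[\kappa(H)\sum_{E_j\in I}|\psi^j_y|\,|\psi^j_w|\Big]\le CN|I|\;\E\sup_\xi\kappa(H(\xi)).
\end{equation}
\end{lemma}

\begin{proof}
At $\xi=0$ we have $\psi^\dagger\dot H\psi=2\,{\rm Re}\,(\psi_y^\dagger e)(e^\dagger H'\psi_w)$. The second factor is Gaussian with variance $\sigma_{yw}|\psi_w|^2/N$. The mean modulus of the first is at least $c|\psi_y|/\sqrt N$. Averaging over $H'$ and $e$ gives
\[
\E\big[\,|\psi^{j\dagger}\dot H\psi^j|\;\big|\;H\big]\ge c\,|\psi^j_y|\,|\psi^j_w|/N .
\]

Label the eigenvalues of $H(\xi)$ analytically in $\xi$. On each eigenspace, the derivatives $\dot E_j$ are the eigenvalues of the compression of $\dot H$. Hence $\sum|\psi^{j\dagger}\dot H\psi^j|\le\sum|\dot E_j|$ on that eigenspace, for any orthonormal basis.

In a basis containing $e$, only one row and one column depend on $\xi$. So $\det(H(\xi)-E)$ is a trigonometric polynomial of degree at most two. Except for finitely many $E$, it has at most four zeros, counted with multiplicity. Therefore
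\[
\int_0^{2\pi}\sum_j1_I(E_j(\xi))\,|\dot E_j(\xi)|\,d\xi\le4|I| .
\]
Insert $\kappa(H(\xi))$ in the integral, bound it by its supremum, and use the invariance of the law.
\end{proof}

Lemma 1 says nothing about an eigenvector supported on an independent set. The second estimate addresses such vectors. For an independent set $S$, define
\begin{equation}
\ell(\psi)=\sum_{y\in S}\log^+\frac{|\psi_y|^2}{\mu_0},\qquad
Y_S=\sup_{{\rm supp}\,\psi\subset S}\big\{\lambda\,\ell(\psi)-2\|H\psi\|^2\big\}.
\label{Y}
\end{equation}
The variable $Y_S$ is nonnegative and depends only on the bonds that meet $S$.

\begin{lemma}
There are constants $\lambda>0$ and $\mu_0\ge1$ such that, for $N\ge1/\lambda$, every independent $S$, and every choice of the rotated bond,
\begin{equation}
\E\sup_\xi e^{NY_S(H(\xi))/2}\le(CN)^{|S|}.
\end{equation}
\end{lemma}

It is essential below that the right side is polynomial in $N$ per site.

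\begin{proof}
Let $n=|S|$. Functions $\mu$ on $S$ are extended by zero.

\emph{The saddle point.} Write $L=2k+1$. The walk with transition matrix $\sigma$, started at $y\in S$, is at a neighbor of $y$ after $2k$ steps with probability at least $\sigma_0^{2k}$. Hence the mean exit time $\bar\mu$ from $S$ of the two-step walk is at most $\mu_1=k\sigma_0^{-2k}$. It satisfies $\bar\mu=1+\sigma^2\bar\mu$ on $S$. The map
\[
(T\mu)_y=\Big(\sum_w\frac{\sigma_{yw}}{1+(\sigma\mu)_w}\Big)^{-1},\qquad y\in S,
\]
is increasing, and $1\le T\mu\le1+\sigma^2\mu$ by the inequality of harmonic and arithmetic means. So $T^j\bar\mu$ decreases to a fixed point $\mu^*$ with $1\le\mu^*\le\mu_1$ on $S$. We set
\[
\beta=\frac1{1+\mu_1},\qquad\lambda=\beta/4,\qquad\mu_0=e^2\mu_1 .
\]

For $\mu_y=\mu_y^*e^{f_y}$, consider the action
\begin{equation}
{\cal A}(f)=\sum_w\log\frac{1+(\sigma\mu)_w}{1+(\sigma\mu^*)_w}-\sum_{y\in S}f_y
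=\sum_w\big[\log\langle e^f\rangle_w-\langle f\rangle_w\big].
\end{equation}
Here the average $\langle\cdot\rangle_w$ gives weight $\pi_{wy}=\sigma_{wy}\mu^*_y/(1+(\sigma\mu^*)_w)$ to $y\in S$. The remaining weight $\pi_{w0}\ge\beta$ goes to an extra point at which $f=0$. The second equality uses the fixed point equation $\sum_w\pi_{wy}=1$.

Let $h={\rm sign}(f)\,1_{|f|>2}$. Define a probability density $g$ for $\langle\cdot\rangle_w$ by $g=1+\beta h$ on $S$ and $g=1-\beta\langle h\rangle_w/\pi_{w0}$ at the extra point. Then $\langle g\log g\rangle_w\le\langle(g-1)^2\rangle_w\le2\beta\langle h^2\rangle_w$. The Gibbs inequality $\log\langle e^f\rangle\ge\langle gf\rangle-\langle g\log g\rangle$ now gives the first of the bounds
\begin{equation}
{\cal A}(f)\ge\beta\sum_y(|f_y|-2)_+,\qquad {\cal A}(f)\le\sum_y(e^{f_y}-1-f_y).
\label{action}
\end{equation}
The second follows from $\log z\le z-1$.

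\emph{An auxiliary vector.} Let $B$ be the matrix formed by the columns of $H$ at $S$. By \eqref{sigma} and Hall's theorem, $S$ can be matched into its neighbors, so $B$ is almost surely injective. Given $B$, draw $\phi$ with density
\[
(N/\pi)^{Nn}\det(B^\dagger B)\,e^{-N\|B\phi\|^2},
\]
and put $\mu_y=|\phi_y|^2$. Integrating over $B$ shows that $f$ has density proportional to $e^{-N{\cal A}(f)}{\cal Z}(\mu)$. Here ${\cal Z}(\mu)$ is the mean of $\det B^\dagger B$ when the rows are independent and each row $(k_y)_{y\in S,\,y\sim w}$ at the site $w$ has density proportional to
\begin{equation}
\exp\Big(-N\sum_y|k_y|^2/\sigma_{wy}-N\Big|\sum_yk_y\phi_y\Big|^2\Big).
\label{row}
\end{equation}

As a function of one row, $\det B^\dagger B$ is a constant plus a nonnegative Hermitian form. Its mean is thus increasing in the covariance of each row. Moreover,
\[
0\le\Big|\sum_yk_y\phi_y\Big|^2\le(\max\mu)\sum_y\frac{|k_y\phi_y|^2}{\sigma_{wy}\mu_y}.
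\]
Using the right side in \eqref{row} amounts to shrinking one column direction at each site by the factor $(1+\max\mu)^{-1/2}$. Therefore
\begin{equation}
(1+\max\mu)^{-n}{\cal Z}(0)\le{\cal Z}(\mu)\le{\cal Z}(0).
\label{Zbound}
\end{equation}

By \eqref{action} and \eqref{Zbound}, the cube $|f_y|\le N^{-1/2}$ contributes at least ${\cal Z}(0)(c/\sqrt N)^n$ to the normalization. Also $\ell(\phi)\le\sum_y(f_y-2)_+$. It follows that
\begin{equation}
\E e^{2\lambda N\ell(\phi)}\le(C\sqrt N)^n\Big(\int_{\mathbb R}e^{-\beta N(|f|-2)_+/2}df\Big)^n\le(C\sqrt N)^n .
\label{moment}
\end{equation}

\emph{Passage to the supremum.} Put $F(B)=\E[e^{2\lambda N\ell(\phi)}\mid B]$. For any $\psi$ supported on $S$, a shift of $\phi$ by $\psi$ and Jensen's inequality give
\begin{equation}
\frac1N\log F(B)\ge2\lambda\,\E[\ell(\psi+\phi)\mid B]-\|B\psi\|^2\ge2\lambda\,\ell(\psi)-\|B\psi\|^2 .
\label{shift}
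\end{equation}
The last step holds because $\ell$ is plurisubharmonic and the law of $\phi$ is invariant under a common phase.

It remains to include the rotation. Let $\Lambda=1+\|H_{yw}\|+\|H'\|$, where $yw$ is the rotated bond, and fix $\xi_0$ and $\psi$. Since $\max_y|\psi_y|^2\le\mu_0e^{\ell(\psi)}$, we have
\[
\|B(\xi)\psi\|^2\le2\|B(\xi_0)\psi\|^2+2/N
\]
on an arc of length $\Lambda^{-1}(N\mu_0e^{\ell(\psi)})^{-1/2}$. Exponentiate \eqref{shift} and integrate over this arc. As $\lambda N\ge1$, the result is
\[
\sup_\xi e^{NY_S(H(\xi))}\le C\Lambda\sqrt N\int_0^{2\pi}F(B(\xi))\,d\xi .
\]
Take square roots and apply the Cauchy--Schwarz inequality and \eqref{moment}.
\end{proof}

\section{General lattices of matrices}

We prove Theorem 2 by showing that every eigenvector has weight at both ends of some bonds, in a form to which Lemma 1 applies. A similar use of lower bounds on eigenvalue gradients appears in the Wegner estimate for random magnetic fields [15]. Here the main task is to isolate the rare regions in which $Y_S$ is large.

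A \emph{cluster} is a nonempty independent set that is connected under the relation of having a common neighbor. Components of independent sets are understood in this sense. Let $\partial S$ be the set of neighbors of $S$, and $\bar S$ the set of sites within distance two of $S$. At most $C^n$ clusters of size $n$ have a given site in $\bar S$. Define
\begin{equation}
X_S=Y_S+\sum_{{\rm bonds}\ yw\subset\bar S}(\|H_{yw}\|^2-64)_+ .
\end{equation}
Gaussian concentration gives $\Prob(\|H_{yw}\|>3+t)\le e^{-Nt^2}$. Combining this with Lemma 2 by the Cauchy--Schwarz inequality, we obtain, for $N\ge1/\lambda$,
\begin{equation}
\E\exp\Big(cN\sup_\xi X_S(H(\xi))\Big)\le(CN)^{|S|}.
\label{X}
\end{equation}
Call a cluster \emph{bad} if $X_S>\eta|S|$, where $\eta\in(0,1)$ will be chosen below. Call it \emph{safe} if no bad cluster contains it. The next two lemmas are deterministic and hold whenever all $X_S$ are finite.

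Let $v$ be supported on an independent set. For $0<t\le|v_y|$, let $S_y(t)$ be the component of $\{|v|\ge t\}$ containing $y$. Let $b_y$ be the largest such $t$ for which $S_y(t)$ is safe, with $b_y=0$ if there is none. A cluster containing a safe cluster is safe, and this gives two properties.

\begin{enumerate}
\item[(i)] For $t>0$, every component of $\{b\ge t\}$ is safe, since it equals $S_y(t)$ for each of its sites $y$.
\item[(ii)] If $b_y<|v_y|$, the component $P$ of $\{|v|>b_y\}$ containing $y$ lies in a bad cluster. We call $P$ a \emph{peak}. On $P$ the function $b$ has the constant value $b_P=b_y$, and all other neighbors of $\partial P$ have $|v|\le b_P$.
\end{enumerate}

Put $b_w^+=\max_{y\sim w}b_y$. By (ii), $b^+_w=b_P$ on $\partial P$. Hence distinct peaks have no common neighbor, and $|v_y|=b_y$ whenever $y\sim w$ and $b_y<b_w^+$.

\begin{lemma}
The constants $\eta$ and $C_1$ can be chosen so that $\|b\|\le C\|Hv\|$ for all such $v$, and so that for every peak $P$ inside a bad cluster $S$,
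\begin{equation}
\sum_{y\in P}|v_y|^2\le e^{2C_1X_S}\Big(b_P^2+\sum_{w\in\partial P}|(Hv)_w|^2\Big).
\label{peak}
\end{equation}
\end{lemma}

\begin{proof}
Let $R=2\sqrt{e\mu_0}$ and $M\ge2\log(2R)$. For $s>0$ define
\[
\chi_s(t)=\Big(1-\frac{|\log(t/s)|}{M}\Big)_+,\qquad \chi_s(0)=0,\qquad \psi_y=\frac{\chi_s(b_y)}{s}\,v_y .
\]
Every site with $R\le b_y/s\le2R$ contributes at least one to $\ell(\psi)$. We have
\[
s(H\psi)_w=\chi_s(b_w^+)(Hv)_w+\sum_{y\sim w}\big(\chi_s(b_y)-\chi_s(b_w^+)\big)H_{wy}v_y .
\]
In each nonzero term of the sum, $|v_y|=b_y\le se^M$.

Apply \eqref{Y} to the restriction of $\psi$ to each component $S$ of $\{b\ge se^{-M}\}$. The sets $\partial S$ are disjoint, and $X_S\le\eta|S|$ by (i). This controls both $Y_S$ and the excess of $\|H_{wy}\|^2$ over $64$. Summing over the components gives
\begin{align*}
\lambda\,\#\{y:R\le b_y/s\le2R\}\le{}&\frac C{s^2}\sum_w\chi_s(b_w^+)^2|(Hv)_w|^2\\
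&+\frac C{s^2}\sum_w\sum_{y\sim w}b_y^2\big(\chi_s(b_y)-\chi_s(b_w^+)\big)^2\\
&+C\eta e^{2M}\,\#\{y:b_y\ge se^{-M}\}.
\end{align*}
We integrate against $s\,ds$, using
\[
\int\chi_s(t)^2\frac{ds}s\le M,\qquad
\int\big(\chi_s(t)-\chi_s(t')\big)^2\frac{ds}s\le\frac2M\log^2\frac{t'}t,
\]
and $t\log(t'/t)\le t'$ for $0<t\le t'$. This yields
\begin{equation}
c\|b\|^2\le CM\|Hv\|^2+C\big(M^{-1}+\eta e^{4M}\big)\|b\|^2,
\end{equation}
with $c,C$ independent of $M$ and $\eta$. Choosing $M$ large and then $\eta$ small proves the first assertion.

For the second, let $v^P$ be the restriction of $v$ to $P$. Applying \eqref{Y} to $v^P/\|Hv^P\|$ gives
\[
|v_y|^2\le\mu_0e^{(2+X_S)/\lambda}\|Hv^P\|^2,\qquad y\in P .
\]
By (ii),
\[
\|Hv^P\|^2\le2\sum_{w\in\partial P}|(Hv)_w|^2+C(|S|+X_S)b_P^2 .
\]
Since $1\le|P|\le|S|<X_S/\eta$, these bounds imply \eqref{peak} for a suitable $C_1$.
\end{proof}

We absorb the factor in \eqref{peak} into a weight of Combes--Thomas type [16]. Give length zero to every bond inside $\bar S$ for a bad $S$, and length one to all other bonds. Let $d$ be the resulting distance. For $\gamma\in(0,1)$ put
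\begin{equation}
\omega_x=\max\Big\{1,\ \max_{S\ {\rm bad}}e^{C_1X_S-\gamma d(x,S)}\Big\}.
\end{equation}

\begin{lemma}
If $\gamma$ is a sufficiently small constant, then $\|u\|\le C\|\omega Hu\|$ for every $u$ supported on an independent set.
\end{lemma}

\begin{proof}
Apply Lemma 3 to $v=\omega u$. We have
\[
(Hv)_w=\omega_w(Hu)_w+\sum_{y\sim w}(1-\omega_w/\omega_y)H_{wy}v_y,\qquad|1-\omega_w/\omega_y|\le2\gamma .
\]
A term of the sum vanishes if $y$ lies in a bad cluster. This covers the sites of peaks. It also covers $\|H_{wy}\|^2>65$, since then $\{y\}$ is bad. Hence
\[
\|Hv\|\le\|\omega Hu\|+C\gamma\|b\|\le\|\omega Hu\|+C\gamma\|Hv\|,
\]
and $\|Hv\|\le2\|\omega Hu\|$ for small $\gamma$.

Outside the peaks, $|u_y|\le|v_y|=b_y$. On a peak inside the bad cluster $S$ we have $\omega\ge e^{C_1X_S}$, which cancels the factor in \eqref{peak}. Summing gives $\|u\|^2\le\|b\|^2+\|Hv\|^2\le C\|\omega Hu\|^2$.
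\end{proof}

\begin{lemma}
There is $N_0$ such that $\E\sup_\xi\omega_x(H(\xi))^4\le2$ for $N\ge N_0$, every site $x$, and every choice of the rotated bond.
\end{lemma}

\begin{proof}
Replace each $X_S$ by its supremum over $\xi$. This can only enlarge the family of bad clusters and increase $\omega$. The new variables are independent for clusters with disjoint sets $\bar S$.

Let $Q\ge4$. A \emph{tile} $D$ is either a bond, with weight $w_D=e^{-Q\gamma}$, or the set $\bar S$ of a cluster $S$, with weight $w_D=e^{QC_1X_S}1_{\{S\ {\rm bad}\}}$. Suppose that $\omega_x>1$ and that the maximum is attained at $S$. There is a chain of tiles of positive weight that starts at $x$, ends with $\bar S$, has consecutive tiles intersecting, and uses at most $d(x,S)$ bond tiles. In a shortest such chain, nonconsecutive tiles are disjoint. Therefore
\[
\omega_x^Q\le1+\sum_{\rm chains}\ \prod_iw_{D_i},
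\]
where the sum is over all chains from $x$ with this disjointness property.

The even-numbered tiles of a chain have independent weights, and so do the odd-numbered ones. By the Cauchy--Schwarz inequality, $\E\prod_iw_{D_i}\le\prod_i(\E w_{D_i}^2)^{1/2}$. Hence $\E\omega_x^Q\le\sum_{j\ge0}\zeta^j$, where
\[
\zeta=\max_z\sum_{D\ni z}|D|(\E w_D^2)^{1/2}\le Ce^{-Q\gamma}+\sum_{n\ge1}\big(CNe^{-c\eta N/4}\big)^n .
\]
The last bound follows from \eqref{X} once $cN\ge4QC_1$. Choosing $Q$ large and then $N_0$ large makes $\zeta\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $H\psi=E\psi$ with $\|\psi\|=1$, and put
\[
J_y=\sum_{w\sim y}|\psi_y||\psi_w|,\qquad\kappa_y=\omega_y^2\sum_{w\sim y}(1+\|H_{yw}\|^2).
\]
We claim that
\begin{equation}
1\le C\sum_y\kappa_yJ_y .
\label{final}
\end{equation}
If $|E|\ge1$, this follows from $|E|=|\psi^\dagger H\psi|$.

If $|E|<1$, let $S$ be the set of strict local maxima of $|\psi_y|$, and let $u$ be the restriction of $\psi$ to $S$. The set $S$ is independent, and $|\psi_y|^2\le J_y$ for $y\notin S$. The vector $Hu$ vanishes on $S$, while for $w\notin S$
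\[
(Hu)_w=E\psi_w-\sum_{y\notin S}H_{wy}\psi_y .
\]
The weight $\omega$ changes by at most a factor $e$ across a bond. Thus Lemma 4 gives
\[
1=\|u\|^2+\sum_{y\notin S}|\psi_y|^2\le C\sum_{y\notin S}\kappa_y|\psi_y|^2,
\]
which proves \eqref{final}.

Sum \eqref{final} over the eigenvalues in $I$ and apply Lemma 1 to each bond. By Lemma 5 and the Cauchy--Schwarz inequality, $\E\sup_\xi\kappa_y(H(\xi))\le C$ for $N\ge N_0$. The expected number of eigenvalues in $I$ is therefore at most $CN|V||I|$.
\end{proof}

\section{Discussion}

On lattices with short odd cycles everywhere and variances bounded below, the absence of a divergence at order $1/N^2$ reflects an exact bound when $N$ is large. It does not do so at every $N$. In the example each column of $H^{-1}$ is supported on an independent set, as it would be on a bipartite lattice, although no global choice of sublattices exists. Rare alternating paths then produce the power law \eqref{power}. If $p,q,r$ are held fixed and $N$ is increased, Theorem 2 applied to the finite quotients shows that any divergence eventually disappears.

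We have not determined the optimal threshold. The lower bound \eqref{threshold} is linear in $1/\sigma_0$, while the proof of Theorem 2 needs a much larger $N_0$, because $\eta$ is exponentially small in $M$. The example also relies on the tree-like geometry. Neither theorem concerns the bipartite lattices in one and two dimensions discussed in [3].

\begin{center}{\bf References}\end{center}
\begin{description}
\item[{[1]}] F. J. Dyson, Phys. Rev. {\bf 92} (1953) 1331. For rigorous asymptotics see M. Kotowski and B. Vir\'ag, Commun. Math. Phys. {\bf 352} (2017) 905.
\item[{[2]}] R. Gade, Nucl. Phys. {\bf B398} (1993) 499.
\item[{[3]}] S. Hikami and A. Zee, ``Complex random matrix models with possible applications to spin-impurity scattering in quantum Hall fluids,'' Nucl. Phys. {\bf B446} (1995) 337.
\item[{[4]}] F. J. Wegner, Phys. Rev. {\bf B19} (1979) 783.
\item[{[5]}] E. Br\'ezin and A. Zee, Nucl. Phys. {\bf B441} (1995) 409.
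\item[{[6]}] O. Motrunich, K. Damle and D. A. Huse, Phys. Rev. {\bf B65} (2002) 064206.
\item[{[7]}] C. Vanoni, V. E. Kravtsov, A. V. Lunkin and B. L. Altshuler, ``Semi-fractality and localization on a chiral Cayley tree,'' arXiv:2607.18179.
\item[{[8]}] T. Kr\"uger and D. Renfrew, ``Singularity degree of structured random matrices,'' arXiv:2108.08811.
\item[{[9]}] R. Peled, J. Schenker, M. Shamis and S. Sodin, ``On the Wegner orbital model,'' arXiv:1608.02922.
\item[{[10]}] F. Klopp and S. Nakamura, J. Math. Phys. {\bf 44} (2003) 4975.
\item[{[11]}] C. D. Godsil, Combinatorica {\bf 5} (1985) 33.
\item[{[12]}] P. R. Jelenkovi\'c and M. Olvera-Cravioto, Adv. Appl. Probab. {\bf 44} (2012) 528.
\item[{[13]}] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley (1971), Section XI.9.
\item[{[14]}] D. M. Kane, Comput. Complexity {\bf 20} (2011) 389.
\item[{[15]}] L. Erd\H{o}s and D. Hasler, Commun. Math. Phys. {\bf 309} (2012) 507.
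\item[{[16]}] J.-M. Combes and L. Thomas, Commun. Math. Phys. {\bf 34} (1973) 251.
\end{description}
\end{document}
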